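# Identifiability and the Error Interpretation of Discrete AMP Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peña proposed to read a discrete AMP chain graph as a system of causal mechanisms whose errors form a Markov network, and noted that this reading misses some distributions. We determine the graphs for which it is generically complete, for pairwise interactions and sufficiently many states. For these graphs, the independencies alone force every parent to act by permuting the states of an error variable. The proof rests on an identifiability theorem for pairwise Markov networks with hidden nodes on arbitrary graphs: Generic parameters are identifiable up to symmetry iff every hidden node has three disjoint paths to the observed nodes. For interactions of any order, we characterize identifiability up to finitely many choices.

## 1 Introduction

Chain graphs (CGs) have directed and undirected edges. Under the Andersson-Madigan-Perlman (AMP) interpretation, a Gaussian CG model is exactly a system of linear structural equations whose errors form a Markov network [2]. This gives every edge a meaning. For discrete variables, Peña [16] proposed an analogous reading, the error AMP CG. He showed that its distributions satisfy the AMP independencies. He also pointed out that it does not produce all the desired distributions, and left this problem open.

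In this paper, we determine when the missing converse holds generically. We allow errors with any finite number of states. We assume that the variables have a common, sufficiently large number of states, and that interactions within connectivity components are pairwise. The latter is automatic when the CG has no undirected triangle. Consider a component with at least two nodes, and the children that some parent has in it. The converse holds iff, for all such sets of children,

- every child has three undirected paths to non-children that share only their first node, and
- no nontrivial automorphism of the component moves only children.

This is Theorem 2. When the conditions hold, the mechanisms are permutations and they are unique. In particular, the directed edges into the component carry no continuous parameters, in contrast to the Gaussian case.

The link with hidden variables is simple. Changing the state of a parent cannot change the marginal distribution of its non-children. So we must know when a Markov network is determined by a marginal. Theorem 1 answers this for every graph, extending the generic forms of Kruskal's theorem for stars [8] and Chang's theorem for trees [3]. The hidden part may have cycles and any depth, and three observed nodes can suffice. Theorem 3 gives an exact criterion for finite identifiability with interactions of any order. We begin with notation.

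## 2 Preliminaries

Unless otherwise stated, every variable has states $[k]=\{1,\dots,k\}$ with $k\ge2$.

**Chain graphs.** A CG $G$ has no semidirected cycle. Its components are the connected components of its undirected part. We write $G_C$ for the subgraph induced by $C$, and $Pa(D)$ for the parents of $D$. A strictly positive distribution $p$ is Markovian wrt the AMP CG $G$ iff the following hold [2, Theorem 2], [16, Addendum]:

- M1: $p=\prod_C p(C\mid Pa(C))$, where $C$ ranges over the components.
- M2: Every $p(C\mid pa(C))$ is Markovian wrt $G_C$.
- M3: For $D\subseteq C$, $p(D\mid pa(C))$ depends only on $pa(D)$.

We call a state $pa(C)$ a *context*. We call $p$ *pairwise* if every $p(C\mid pa(C))$ is a product of node and edge potentials. If no $G_C$ has a triangle, this follows from M2 [9, Theorem 3.9].

**Networks.** A *network* $(U,O)$ is an undirected graph $U$ over $V$, with observed nodes $O$ and hidden nodes $S=V\setminus O$. Let $\partial D$ be the set of nodes outside $D$ that are adjacent to $D$. A set is *$c$-linked* if each of its nonempty subsets $D$ has $|\partial D|\ge c$. The network is $c$-linked if $S$ is. By Menger's theorem, this means that every hidden node has $c$ paths to $O$ that share only their first node.

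Let $L$ be the complex span of the constants, the functions of one node, and the functions of the two ends of an edge. Let $L_r$ be the span of all functions of at most $r$ variables. For $h\in L$, put $w=e^h$ and
$$\mu(h)=\sum_{x_S}w(x),\qquad Jf=\sum_{x_S}f(x)w(x).$$
So $\mu(h)$ is the unnormalized marginal, and the restriction of $J$ to $L$ is its derivative. The functions $w$ form an algebraic torus $\mathbb T$. A property is *generic* if it holds outside a proper Zariski closed subset of $\mathbb T$. It then holds for Lebesgue almost every real $h$.

A *relabelling* permutes the states of each node separately. An *isomorphism* $(U,O)\to(U',O)$ is a graph isomorphism fixing every node of $O$, together with a relabelling of the hidden nodes. Isomorphisms preserve marginals.

Functions of the variables carry the $L^2$ norm of the uniform distribution. The images under $J$ carry the inner product $\langle y,y'\rangle=k^{-|V|}\sum_{x_O}y\,\overline{y'}$. We freely split a function into its orthogonal interaction components, whose number does not depend on $k$.

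## 3 Random Potentials

We establish generic properties by testing them at random complex parameters. Fix the network and let $k\to\infty$. Let $w$ be a product of node and edge potentials whose entries, called *phases*, are independent and uniform on the unit circle. Every set of positive probability is Zariski dense in $\mathbb T$. Hence a constructible property that has positive probability is generic. The algebraic properties considered below are constructible by Chevalley's theorem.

We write $X\lesssim Y$ if, for all $\varepsilon,c>0$, the inequality $X\le k^\varepsilon Y$ holds with probability $1-O(k^{-c})$, *simultaneously for all the functions and states involved*. The $o(1)$ terms are uniform in the same sense. In particular, test functions may depend on $w$.

Expanding the inner product gives
$$\langle Jf,Jg\rangle=\sum_{D\subseteq S}\Gamma_D\big(f(x)\overline{g(x')}\big),\qquad 
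\Gamma_D(\gamma)=k^{-|V|}\sum\gamma(x,x')\,w(x)\overline{w(x')},\tag{1}$$
where the last sum is over the pairs $x,x'$ that differ exactly on $D$. The term $D=\emptyset$ equals $\langle f,g\rangle$.

The variables of $\Gamma_D$ are $x_v$ for $v\in V$ and $x'_v$ for $v\in D$. For $v\notin D$, the variable $x'_v$ is *merged* with $x_v$. Merging two arguments of a function multiplies its norm by at most $\sqrt k$.

Join two nodes of $D\cup\partial D$ if they lie in the domain of a potential that meets $D$. Let $H_D$ consist of two copies of this graph, glued along $\partial D$. Its nodes correspond to variables of $\Gamma_D$.

The next lemma adapts the graph matrix bound of Medarametla and Potechin [12], and we follow their method of proof.

**Lemma 1.** *Let $D\neq\emptyset$, and let $\alpha,\beta$ be functions of the variables of $\Gamma_D$. Let $A,B$ be the sets of nodes of $H_D$ that they involve. If $H_D$ has $s$ disjoint paths from $A$ to $B$, one-node paths allowed, then*
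$$|\Gamma_D(\alpha\beta)|\lesssim k^{(|A|+|B|-s-|\partial D|)/2}\|\alpha\|\|\beta\|.\tag{2}$$
*Let $e_i$ be $\sqrt k$ times the indicator of state $i$. If $u\in D$ and $\alpha$ involves neither $x_u$ nor $x'_u$, then*
$$|\Gamma_D(e_i(x_u)e_j(x'_u)\alpha)|\lesssim k^{(|A|-|\partial D|)/2}\|\alpha\|.\tag{3}$$

*Proof.* The potentials that do not meet $D$ cancel. By Cauchy-Schwarz, we may fix the variables outside $H_D$. The form is then $k^{-|D|-|\partial D|}\alpha^TM\beta$. The matrix $M$ is indexed by the states of $A$ and $B$, and each entry sums the product of phases over the compatible configurations of $H_D$. It suffices to show that $\|M\|\lesssim k^{(m-s)/2}$, where $m=2|D|+|\partial D|$.

Choose sets $I_v\subseteq[k]$ for $v\in D$, and restrict the sums to $x_v\in I_v$ and $x'_v\notin I_v$. The matrix $M$ is $4^{|D|}$ times the average of the restricted matrices. So it suffices to bound the moments of one restricted matrix $M_0$. In it, the two copies use disjoint sets of phases.

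Expand $\operatorname{tr}(M_0M_0^*)^q$ as a sum over $2q$ configurations, with consecutive ones agreeing alternately on $A$ and $B$. A term has mean zero unless each of its phases occurs in at least two configurations. In a surviving term, each node therefore takes at most $q$ values, and each edge at most $q$ pairs of values.

Along one of the given paths, with $\ell$ edges, the configurations trace a connected graph on node-value pairs with at most $q\ell$ edges. So this path contributes at most $q\ell+1$ node-value pairs. There are at most $q(m-s)+s$ such pairs in all, and the mean of $\|M_0\|^{2q}$ is $O(k^{q(m-s)+s})$. Markov's inequality with large $q$ gives (2).

For (3), fix $x_u=i$ and $x'_u=j$, and take $B=\emptyset$. The same count applies with $m-2$ free nodes. This gains a factor $k$, which cancels the factor from $e_ie_j$. Take a union bound over $i,j$. ∎

**Lemma 2.** *Let $D\ne\emptyset$, and let $\alpha,\beta$ have unit norm and involve at most $a$ and $b$ variables, respectively.*

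1. *If $D$ is 3-linked and $a=b=2$, then $|\Gamma_D(\alpha\beta)|\lesssim k^{-1/2}$.*
2. *If $D$ is 2-linked and $a=b=1$, then $|\Gamma_D(\alpha\beta)|\lesssim k^{-1/2}$.*
3. *If $D$ is 2-linked and $a\ge b=2$, then $|\Gamma_D(\alpha\beta)|\lesssim k^{(a-2)/2}$.*

*Proof.* Let $D$ be $c$-linked, with $c\in\{2,3\}$. Each component of $H_D$ contains at least $c$ nodes of $\partial D$. So $H_D$ is connected if $|\partial D|<2c$.

If $|\partial D|=c$, then $H_D$ stays connected after deleting any one node. Indeed, each remaining component meets $\partial D$, because $c\geq2$. Moreover, one copy of $D$ is intact, and each of its components is adjacent to all of $\partial D$.

Let $|A|,|B|\le2$ and take $s$ maximal. Then $\gamma=|A|+|B|-s$ is at most 4, and at most 3 if $|\partial D|<2c$. It equals $\max(|A|,|B|)$ if $|\partial D|=c$, by Menger's theorem. Thus $\gamma-|\partial D|\le2-c$, and $\gamma-|\partial D|\le-1$ if $|A|,|B|\le1$. Each further node in $A$ increases $\gamma$ by at most one. Now apply (2). ∎

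Equation (1) and Lemma 2 give
$$\|Jf\|=(1+o(1))\|f\|\text{ on }L_2\qquad\text{in a 3-linked network},\tag{4}$$
$$\|Jf\|=(1+o(1))\|f\|\text{ on }L_1,\quad \|Jf\|\lesssim\|f\|\text{ on }L_2\qquad\text{in a 2-linked network}.\tag{5}$$

Fix a node $u$, hidden or observed, such that $S\setminus u$ is 3-linked. Put $J_if=J(e_i(x_u)f)$. Up to an isometry, this is the operator $J$ of $U-u$ at the slice $w(i,\cdot)$, applied to $f(i,\cdot)$. That network is 2-linked, and the slice again has uniform random phases. So (5) applies to every $J_i$, on functions that do not involve $x_u$.

Let $\Lambda_u$ be the span of the constants and the functions of single neighbours of $u$. Given $f\in L$ and a state $j$ of $u$, define
$$f_0=\frac1{k-1}\sum_{i\ne j}f(i,\cdot),\qquad \lambda_i=f(i,\cdot)-f_0\in\Lambda_u,\qquad f^\circ=f-1_{\{x_u=j\}}\lambda_j.\tag{6}$$
Then $f^\circ\in L$, and $f_0$ is its average over $x_u$. In particular, $\|f_0\|\le\|f^\circ\|$.

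**Lemma 3.** *If $S\setminus u$ is 3-linked, then $\sum_{i\ne j}\|J_if\|^2=(1+o(1))k\|f^\circ\|^2$ for $f\in L$.*

*Proof.* Applying (4) with $u$ observed gives $\sum_i\|J_if^\circ\|^2=(1+o(1))k\|f^\circ\|^2$. The term $i=j$ is $\|J_jf_0\|^2\lesssim\|f^\circ\|^2$. In all other terms, $J_if^\circ=J_if$. ∎

Consequently, a 3-linked network has the following property for large $k$ and generic $h$:

- P: The map $J$ is injective on $L$. If $f\in L$, $o\in O$ and $Jf$ is supported on $\{x_o=j\}$, then $f\in1_{\{x_o=j\}}\Lambda_o$.

## 4 Identifiability

Property P gives identifiability up to finitely many choices. To obtain uniqueness, we first recognize the nodes from second derivatives, and then their states from first derivatives. In the next two proofs, $w$ is random as in Section 3, and $\mathbb E$ refers only to auxiliary Gaussian vectors.

**Lemma 4.** *Let the network be 2-linked, $k$ large and $h$ generic. Let $\Xi\subseteq L_1$ be a $(k-1)$-dimensional space of mean-zero functions such that $J(fg)\in J(L_1)$ for all $f,g\in\Xi$. Then $\Xi$ consists of the mean-zero functions of a single node.*

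*Proof.* Let $f,g$ be independent standard complex Gaussian vectors in $\Xi$. Write $f=\sum_vf_v(x_v)$ with mean-zero summands, and put $t_v=\mathbb E\|f_v\|^2$. Number the nodes so that $t_1\ge t_2\ge\cdots$. Then $t_1\ge(k-1)/|V|$. Assume to the contrary that $\tau=t_2>0$.

Put $F=\sum_{u\ne v}f_ug_v$. Since $fg-F\in L_1$, we have $JF=Jl$ for some $l\in L_1$. By (5), $l$ is unique and bilinear in $(f,g)$, and $\mathbb E\|l\|^2\lesssim k\tau$. Expand
$$0=\mathbb E\langle J(f_1g_2),J(F-l)\rangle$$
by (1). The term $D=\emptyset$ is $t_1\tau+\mathbb E\langle f_1,g_1\rangle\langle g_2,f_2\rangle$. Its second summand is the trace of a product of two positive semidefinite matrices. So this term is at least $t_1\tau$. We obtain a contradiction by showing that all other terms are $\lesssim\sqrt k\,\tau$.

If $\psi$ depends linearly on $f$, then the kernel $\mathbb E_f[f_u\otimes\overline\psi]$ has norm at most $(\mathbb E_f\|\psi\|^2)^{1/2}$. To see it, expand $f$ in an orthonormal basis of $\Xi$.

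Apply this to a one-variable component $\psi$ of $l$, with $g$ fixed. Take $\alpha=\mathbb E_f[f_1\otimes\overline\psi]$ and $\beta=g_2$. Use Lemma 2(2) if the arguments of $\alpha$ are merged, and Lemma 2(3) otherwise. After averaging over $g$, the terms involving $l$ are $\lesssim\sqrt k\,\tau$.

The terms involving $F$ are $\Gamma_D(\alpha_{1u}\alpha_{2v})$ with $u\ne v$, where
$$\alpha_{uv}=\mathbb E\big[f_u(x_u)\overline{f_v(x'_v)}\big],\qquad\|\alpha_{uv}\|\le\min(t_u,t_v)^{1/2}$$
before merging. Use Lemma 2(2) if both kernels are merged, and Lemma 2(3) otherwise. In all cases, the term is $\lesssim\sqrt k\|\alpha_{1u}\|\|\alpha_{2v}\|$. This is at most $\sqrt k\,\tau$ if $u\ne1$, and at most $k\sqrt\tau$ if $u=1$. Comparison with $t_1\tau$ already gives $\tau\lesssim1$.

We now improve the bound for $u=1$, in which case $v\ne1$. The function $\alpha_{11}$ is the kernel of an operator $0\le\Omega\le I$ on the functions of $x_1$, and
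$$\operatorname{tr}(I-\Omega)=k-t_1\le1+|V|\tau\lesssim1.$$
The identity has kernel $k1_{\{x_1=x'_1\}}$. It contributes zero if $1\in D$. Otherwise, it contributes $k\,\mathbb E\Gamma_D(g_2(x_2)\overline{g_v(x'_v)})$, which is $\lesssim\sqrt k\,\tau$ by Lemma 2(2).

Finally, diagonalize $I-\Omega$. For each unit eigenfunction $\phi$, apply Lemma 2(3) to $(\phi g_2)(x)$ and $\overline{(\phi g_v)(x')}$. The total contribution is $\lesssim\operatorname{tr}(I-\Omega)\tau\lesssim\tau$. ∎

**Lemma 5.** *Let the network be 2-linked, with $u\in S$ and $S\setminus u$ 3-linked. Let $k$ be large and $h$ generic, and put $R=\operatorname{span}\{J_i1:i\in[k]\}$. Let $\Xi\subseteq L$ have dimension $k-1$, and let $z:\Xi\to\mathbb C^{[k]^O}/R$ be linear and injective. If $a\in\mathbb C^k$ satisfies*
$$J_if=a_iz(f)\pmod R\qquad\text{for all }i\in[k],\ f\in\Xi,$$
*then $a$ has at most one nonzero entry.*

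*Proof.* Let $Q$ project orthogonally onto $R^\perp$, and regard $z=z(f)$ as an element of $R^\perp$. By subtracting functions of $x_u$, we may assume that all slices $f(i,\cdot)$ have mean zero. Every $f\in L$ with this property satisfies
$$\sum_i\|(I-Q)J_if\|^2\lesssim\|f\|^2.\tag{7}$$
To see it, let $X$ be a matrix of unit Frobenius norm. Then
$$\sum_{i,j}X_{ij}\langle J_if,J_j1\rangle=\sum_D\Gamma_D\big(kX_{x_ux'_u}f(x)\big).$$
The term $D=\emptyset$ vanishes. The others are $\lesssim\|f\|$, by Lemma 2(3) if $u\in D$, and by merging and Lemma 2(1) if $u\notin D$. The Gram matrix of the vectors $J_j1$ is $I+o(1)$ in operator norm by (5), so (7) follows.

Assume to the contrary that $a$ has two nonzero entries. After renaming states and rescaling, we have $|a_1|\ge|a_2|=1\ge|a_i|$ for $i>2$. Put $\kappa^2=k^{-1}\sum_{i\ne1}|a_i|^2\le1$, and use (6) with $j=1$. Lemma 3 and (7), applied to $f^\circ$, give
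$$\|f_0\|\le\|f^\circ\|\le2\kappa\|z\|.\tag{8}$$
From now on, choose $f$ at random so that $z$ is standard Gaussian in $z(\Xi)$.

We first show that $\kappa$ is small. Put $\phi=(\kappa\sqrt k)^{-1}\sum_{i\ne1}\overline{a_i}e_i(x_u)$. Then $\|\phi\|=1$, $|\phi|\le1/\kappa$ and $QJ(\phi f^\circ)=\kappa\sqrt k\,z$. Hence
$$\kappa^2k(k-1)\le\mathbb E\|J(\phi f^\circ)\|^2.$$
The function $\phi(f^\circ-f_0)$ lies in $L_2$ and has norm at most $2\|z\|$. By (5), it contributes $\lesssim k$ to the right-hand side.

Let $\psi$ be a component of $f_0$. It involves at most two variables, neither of which is $x_u$. By (8), its covariance has rank below $k$ and operator norm at most $4\kappa^2$. So $\alpha=\mathbb E[\psi(x)\overline{\psi(x')}]$ has norm at most $4\kappa^2\sqrt k$. The function $\beta=\phi(x_u)\overline{\phi(x'_u)}$ has norm at most $1/\kappa$, whether merged or not.

Each merging in $\alpha$ costs a factor $\sqrt k$ and removes one of its four variables. So Lemma 2(3) gives $|\Gamma_D(\alpha\beta)|\lesssim\kappa k^{3/2}$ for $D\ne\emptyset$. The term $D=\emptyset$ is $O(k)$. Thus $\kappa^2k^2\lesssim k+\kappa k^{3/2}$, and so $\kappa\lesssim k^{-1/2}$.

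For $i=1,2$, put $\nu_i=\lambda_i/a_i$. Then $z=QJ_i\nu_i+QJ_if_0/a_i$, and the last term is $o(\|z\|)$ by (5) and (8). Applying (7) to $1_{\{x_u=i\}}\nu_i$ gives $\|(I-Q)J_i\nu_i\|=o(\|\nu_i\|)$. With (5), we obtain $\|\nu_i\|\le2\|z\|$ and $J_i\nu_i=z+o(\|z\|)$. Therefore
$$\mathbb E\langle J_1\nu_1,J_2\nu_2\rangle=(1+o(1))k.$$
On the other hand, the cross-covariance kernel of a component of $\nu_1$ and a component of $\nu_2$ has two variables and norm at most $4\sqrt k$. Only sets $D\ni u$ contribute in (1), and they have $|\partial D|\ge2$. Whether or not the two variables are merged, (3) bounds the same expectation by $\lesssim\sqrt k$. This is a contradiction. ∎

The identifiability theorem follows. Let $Y(U,O)$ be the Zariski closure of $\mu(L)$.

**Theorem 1.** *For every $n$ there is a $k_0(n)$ such that the following hold for $k\ge k_0(n)$ and networks with at most $n$ nodes.*

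1. *Let $(U,O)$ and $(U',O)$ be 3-linked, with $Y(U,O)=Y(U',O)$. For generic $h$, every $h'$ with $\mu'(h')=\mu(h)$ is such that an isomorphism carries $e^h$ to $e^{h'}$. This applies in particular to $U'=U$.*
2. *If $(U,O)$ is not 3-linked, then almost every real $h$ lies on a curve of real parameters with the same marginal. This holds for all $k\ge2$.*

*Proof.* For the second claim, take a nonempty $D\subseteq S$ with $b=|\partial D|\le2$. The functions of the nodes in $D\cup\partial D$ and of the edges meeting $D$ span a space of dimension at least
$$1+(b+1)(k-1)+b(k-1)^2>k^b.$$
On this space, $J$ factors through the functions of $x_{\partial D}$, by summing over $x_D$ first. So $J$ is nowhere injective on $L$. The constant rank theorem, applied where the rank is maximal, gives the curves.

We prove the first claim by induction on $n$. If $O=\emptyset$, then both graphs are empty. Otherwise, fix $o\in O$, with neighbour sets $N$ in $U$ and $N'$ in $U'$.

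By P, both tori have the same dimension as $Y=Y(U,O)$. So no proper closed subset of either has dense image in $Y$. Hence a generic point of $Y$ is smooth, and *all* its preimages have P and have slices at $o$ that satisfy Lemma 4. Near any two such preimages, there is a biholomorphism $\Phi:h\mapsto h'$ with $\mu'(h')=\mu(h)$. There are finitely many isomorphisms, so it suffices to prove the claim for a dense set of these pairs $(h,h')$.

*Step 1: Matching the neighbours.* Fix a state $j$ of $o$. Write $1_j=1_{\{x_o=j\}}$, $h_j=h(j,\cdot)$ and
$$T(m)=\sum_{x_S}m\,e^{h_j},$$
and similarly for $U'$. By P, $d\Phi$ maps $1_j\Lambda_o$ onto $1_j\Lambda'_o$. Thus $\Phi(h+1_j\lambda)=h'+1_j\varphi(\lambda)$ for a local biholomorphism $\varphi:\Lambda_o\to\Lambda'_o$, and
$$T(e^\lambda)=T'(e^{\varphi(\lambda)}).$$
By injectivity, $d\varphi$ fixes the constants.

Differentiate this identity twice with respect to $\varphi(\lambda)$, in directions $f',g'$. Let $f,g$ be their preimages under $d\varphi$. With $J,J'$ now referring to the slices, we get $J(fg)-J'(f'g')\in J(\Lambda_o)=J'(\Lambda'_o)$.

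If $f',g'$ are functions of a single node $v'\in N'$, then $f'g'\in\Lambda'_o$, so $J(fg)\in J(\Lambda_o)$. By Lemma 4 for $U-o$, the preimage of the functions of $v'$ is the space of functions of one node $v\in N$. This gives a bijection $v\leftrightarrow v'$, which is locally constant in $h$ and $\lambda$.

Both $T$ on the functions of $v$ and $T'$ on the functions of $v'$ are injective. Varying only the $v$-component of $\lambda$ shows that they have the same image. So there is an invertible matrix $g_v$, holomorphic in $h$, with $T(m_v)=T'(g_vm_v)$ and $g_v1=1$.

If $e^\lambda=\prod_vm_v$, then the $v'$-factor of $e^{\varphi(\lambda)}$ depends, up to scale, only on $m_v$. Hence $e^{\varphi(\lambda)}$ is proportional to $\prod_vg_vm_v$. Two injective linear maps that are pointwise proportional on an open set differ by a constant factor. Applying this to each argument in turn gives
$$T\Big(\prod_{v\in N}m_v\Big)=T'\Big(\prod_{v\in N}g_vm_v\Big).\tag{9}$$
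By multilinearity, (9) holds for all functions $m_v$.

If $v$ is observed, take $m_v$ to be the indicator of a state and apply P at $v$ in $U'$. This shows that $v'=v$ and that $g_v$ is diagonal. So $g_v=I$. By symmetry, $v$ is hidden iff $v'$ is.

*Step 2: Matching their states.* Form $\widetilde U$ from $U-o$ by attaching a new observed leaf $\hat v$ to each hidden $v\in N$. Form $\widetilde U'$ by attaching $\hat v$ to $v'$ in $U'-o$. Both networks are 3-linked and have at most $2n$ nodes.

Use the parameters $h_j$ and $h'_j$, and give the new edges the potentials $M_v$ and $M'_v=M_vg_v^T$, with rows indexed by $\hat v$. By (9), the two marginals agree for all $h$ and $M$. Both parameter points range over open sets. So we may assume that both are generic and that the $M_v$ are invertible.

Fix a hidden $v\in N$, a state $t$, and a neighbour $r$ of $v'$ in $U'-o$. View the common marginal as a matrix with rows indexed by $\hat v$, and let $R$ be its row space. Move $h'$ in the direction $1_{\{x_{v'}=t\}}\lambda(x_r)$, with $\lambda$ of mean zero, keeping all the $M'$ fixed. The derivative of the marginal is $b\otimes z(\lambda)$, where $b$ is column $t$ of $M'_v$ and $z$ is linear.

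If $z(\lambda)\in R$, then the same derivative is obtained by moving $M'_v$ alone. Property P for $\widetilde U'$ then forces $\lambda=0$. So $z$ is injective modulo $R$.

In $\widetilde U$, this movement consists of a change of $M_v$ and a direction $f\in L(\widetilde U-\hat v)$ that is linear in $\lambda$. Multiply the derivative by $M_v^{-1}$. With $J_i$ taken at the node $v$ of $\widetilde U-\hat v$, we get
$$J_if=\sqrt k\,a_iz(\lambda)\pmod R,\qquad a=M_v^{-1}b.$$
Here $a\neq0$ is row $t$ of $g_v$, so $\lambda\mapsto f$ is injective. The network $\widetilde U-\hat v$ is 2-linked, and $S\setminus v$ is 3-linked in it. By Lemma 5, $a$ has exactly one nonzero entry. Since $g_v$ is invertible and $g_v1=1$, it is a permutation matrix. By continuity, it is locally constant in $h$.

*Step 3: Deleting $o$.* Identify each $v'$ with $v$, and relabel its states according to $g_v$. Equation (9) says that $e^{h_j}$ and $e^{h'_j}$ have the same marginal on $O^+=(O\setminus o)\cup N$. The networks $(U-o,O^+)$ and $(U'-o,O^+)$ are 3-linked. They have the same variety, because $h_j$ and $h'_j$ range over open sets.

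By induction, an isomorphism relates the two slices for a dense open set of $h$. Together with the identification of $N$ and $N'$, it gives an isomorphism $\rho_j:(U,O)\to(U',O)$ carrying $e^{h_j}$ to $e^{h'_j}$.

It remains to show that $\rho_j$ does not depend on $j$. Different slices differ only by node potentials. So $\rho_1^{-1}\rho_j$ fixes $e^{h_1}$ up to node potentials. For generic $h_1$, this happens only if $\rho_1^{-1}\rho_j$ acts trivially on $L(U-o)/L_1$. For $k\ge3$, it must then fix both ends of every edge of $U-o$, and all their states. Every hidden node lies on such an edge. Hence $\rho_j=\rho_1$. ∎

## 5 Error AMP CGs

Let $G$ be an AMP CG. An *error representation* of $p$ is a distribution
$$\prod_Cr_C(E_C)\prod_Xp(X\mid Pa(X),E_X)$$
with marginal $p$, in which each $r_C$ is Markovian wrt $G_C$ and each error $E_X$ is a function of $X$ and $Pa(X)$. The errors may have any finite number of states. The construction in [16] is a special case with binary errors. There, the fact that $X$ and $Pa(X)$ determine $E_X$ is what yields the AMP independencies.

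A *permutation representation* is an error representation in which, for every node $X$ with an undirected edge, $E_X$ has $k$ states and
$$X=\pi_{X,pa(X)}(E_X)$$
for permutations $\pi_{X,pa(X)}$. The other nodes have constant errors and keep their conditional distributions. Every strictly positive distribution with such a representation satisfies M1-M3.

We say that a type of representation is *generically complete* for $G$ if there are null sets $Z_C$ of pairwise Markov networks over $G_C$ with the following property: A strictly positive, pairwise, Markovian $p$ has such a representation whenever, for each $C$, at least one context has $p(C\mid pa(C))\notin Z_C$. No genericity is assumed in the other contexts.

**Theorem 2.** *Let the components of $G$ have at most $n$ nodes, and let $k\ge k_0(n)$. The following are equivalent.*

1. *Error representations are generically complete for $G$.*
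2. *Permutation representations are generically complete for $G$.*
3. *For every component $C$ with $|C|\ge2$ and every $A\in Pa(C)$, the set $S_A$ of children of $A$ in $C$ is 3-linked in $G_C$, and no nontrivial automorphism of $G_C$ fixes every node of $C\setminus S_A$.*

*In that case, the null sets can be chosen so that the permutation representation is unique up to renaming the states of the errors.*

*Proof.* Clearly, 2 implies 1.

Assume 3, and fix $C$ with $|C|\ge2$. Let $Z_C$ contain the exceptional distributions of Theorem 1 for all the networks $(G_C,C\setminus S_A)$, and the distributions that give two configurations the same probability. Close it under relabellings. It is still a null set.

Let $q\notin Z_C$ be the distribution of $C$ in some context, and change the state of one parent $A$. By M3, the marginal of $C\setminus S_A$ is unchanged. By Theorem 1 and condition 3, the new distribution is obtained from $q$ by relabelling nodes of $S_A$. It is again outside $Z_C$, so we can repeat the argument.

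Thus, in every context, the distribution of $C$ is a relabelling of $q$. That relabelling is unique, because the values of $q$ are distinct. So its permutation at $X$ does not change when a non-parent of $X$ changes, and hence depends only on $pa(X)$. Taking $r_C=q$ and using M1 proves 2. In any other permutation representation, we can rename the error states so that all permutations are the identity in the initial context. The same uniqueness then shows that the two representations agree.

Now assume that 3 fails for $C$ and $A$. We claim that for almost every $q$ there is a pairwise $q'$ that has the same marginal on $C\setminus S_A$ and is not a relabelling of $q$. If $S_A$ is not 3-linked, this follows from Theorem 1(2), since there are finitely many relabellings. Otherwise, let $q'$ be the image of $q$ under the automorphism. It is not a relabelling of $q$ when the values of $q$ are distinct.

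Let $p(C\mid pa(C))$ be $q$ if $A=1$, and $q'$ otherwise. Give each other component a fixed pairwise distribution that ignores its parents. Then M1-M3 hold. The distribution $q$ and those of the other components can be chosen outside any prescribed null sets.

Suppose that $p$ has an error representation. In a context with $A=1$, write $E_v=\eta_v(x_v)$. Then
$$q(x)=r_C\big((\eta_v(x_v))_{v\in C}\big)\prod_{v\in C}c_v(x_v)$$
for some functions $c_v$. If $\eta_v(i)=\eta_v(j)$ with $i\ne j$, then the slices of $q$ at $x_v=i$ and $x_v=j$ are proportional. Since $v$ has a neighbour, this occurs only on a null set, which we also avoid.

So each $E_v$ takes exactly $k$ values with positive probability. The law of $E_C$ is the same in all contexts, and $E_v$ is a function of the $k$-state variable $v$ in each of them. These functions must therefore be bijections. Then $q'$ is a relabelling of $q$, a contradiction. So 1 fails. ∎

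For example, let $G_C$ be a rectangular grid, and let the parents point to arbitrary, possibly overlapping, sets of interior nodes. Every child has four straight paths to the border, and an automorphism that fixes the border is trivial. So condition 3 holds for $C$. Since the grid has no triangles, the pairwise assumption is automatic.

**Corollary 1.** *Under the conditions of Theorem 2, let $G_C$ have $m\ge1$ edges. The pairwise conditional distributions $p(C\mid Pa(C))$ that satisfy M2-M3 and have a context outside $Z_C$ form finitely many families, each with $(k-1)|C|+(k-1)^2m$ free parameters, however many parents $C$ has.*

*Proof.* Such a distribution is given by one pairwise Markov network over $G_C$ and finitely many permutations. ∎

When no parent is shared, Kruskal's theorem gives an explicit version for every $k$. We use it in the following form [8]: If a three-way array is a sum of $k$ rank-one terms whose factors are linearly independent in each direction, then every decomposition into $k$ rank-one terms has the same terms.

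**Proposition 1.** *Let $k\ge2$. Suppose that every component $C$ with $|C|\ge2$ has no triangle, that each of its parents has one child in $C$, and that this child has at least three neighbours. Let $p$ be strictly positive and Markovian. If each such $C$ has a context in which all the edge potentials are invertible matrices, then $p$ has a permutation representation.*

*Proof.* Start in that context, and change the state of $Pa(u)$ for one $u\in C$. By M3, the marginal of $C\setminus u$ is unchanged. Fix the states of the non-neighbours of $u$, and split its neighbours into three nonempty groups. As the neighbours are pairwise non-adjacent, both contexts decompose this marginal into $k$ rank-one terms, one for each state of $u$. By Kruskal's theorem, the two conditional distributions of $u$ given its neighbours differ by a permutation. So the change only relabels $u$, and the edge potentials stay invertible.

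Now change $Pa(u)$ and $Pa(v)$ in the two possible orders. The results differ by a relabelling of $\{u,v\}$ that fixes the distribution. Each of $u,v$ has an edge to a third node, and a nontrivial permutation would force two rows of its positive potential to be proportional. So this relabelling is trivial. Hence the permutation attached to a change of $Pa(u)$ does not depend on the other parents, which gives the representation. ∎

For $k=2$, invertibility only says that no edge interaction vanishes. Moreover, a permutation mechanism then outputs a distinguished state iff no error occurs. These are precisely the mechanisms of [16].

## 6 Higher-Order Interactions

We now allow a potential on every complete set. Accordingly, $L$ is the span of the functions of complete sets, and $H_D$ is defined as in Section 3 from these potentials. The proof of Lemma 1 applies unchanged.

Call $S$ *well separated* if, for every nonempty $D\subseteq S$ and all complete sets $A,B\subseteq D\cup\partial D$, the graph $H_D$ has more than $|A|+|B|-|\partial D|$ disjoint paths from the first copy of $A$ to the second copy of $B$.

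**Theorem 3.** *If $S$ is well separated and $k$ is sufficiently large, then the marginal of a generic $w$ has finitely many preimages in $\mathbb T$. If $S$ is not well separated, then for every $k\ge2$, almost every real $h$ lies on a curve of real parameters with the same marginal.*

*Proof.* If $S$ is well separated, then (1) and (2) give $\|Jf\|=(1+o(1))\|f\|$ on $L$. So $J$ is generically injective, which proves the first claim.

Otherwise, Menger's theorem gives $D,A,B$ and a set $\Sigma$ separating the two copies of these sets in $H_D$, with $|\Sigma|\le|A|+|B|-|\partial D|$. By the constant rank theorem, it suffices to show that $J$ is nowhere injective. Assume that it is injective at some $h$.

For a function $f$ of $D\cup\partial D$, let $Kf$ be the sum over $x_D$ of $f$ times the potentials that meet $D$. Since $J$ factors through $K$, the map $K$ is injective on those $f$ that lie in $L$.

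Call a node of $H_D-\Sigma$ *left* if it is connected in that graph to the first copy of $A$, and *right* otherwise. Split $\partial D$ into its left part $P_1$, its right part $P_2$, and $P_0=\partial D\cap\Sigma$. Let $\Sigma_1,\Sigma_2\subseteq D$ be the parts of $\Sigma$ in the two copies. For each $x_{P_0}$, view $Kf$ as a matrix with rows $x_{P_1}$ and columns $x_{P_2}$.

No potential meeting $D$ has both left and right nodes in either copy. Cutting each copy at $\Sigma$ therefore gives $K1=X_1Y_1=X_2Y_2$, with inner indices $x_{\Sigma_1}$ and $x_{\Sigma_2}$. Put
$$\mathcal P_1=\{XY_1\},\qquad\mathcal P_2=\{X_2Y\},$$
where $X$ and $Y$ are arbitrary for each $x_{P_0}$. Functions that involve no right node of the first copy are mapped by $K$ into $\mathcal P_1$. Functions that involve no left node of the second copy are mapped into $\mathcal P_2$. Injectivity gives
$$|A|\le|\Sigma_1|+|P_0|+|P_1|,\qquad|B|\le|\Sigma_2|+|P_0|+|P_2|.$$
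The right-hand sides add up to $|\Sigma|+|\partial D|\le|A|+|B|$. So both are equalities. It follows that $K$ maps the functions of $A$ onto $\mathcal P_1$ and those of $B$ onto $\mathcal P_2$. Also, $Y_1$ has full row rank and $X_2$ has full column rank.

Applying injectivity to functions of single nodes shows that every non-right node of the first copy lies in $A$, and every non-left node of the second copy lies in $B$. So $A=\Sigma_1\cup P_0\cup P_1$ and $B=\Sigma_2\cup P_0\cup P_2$.

The space $\mathcal P_1\cap\mathcal P_2=\{X_2ZY_1\}$ has dimension $k^{|\Sigma_1|+|\Sigma_2|+|P_0|}$. By injectivity, it is the image of the functions of $A\cap B=(\Sigma_1\cap\Sigma_2)\cup P_0$. Hence $\Sigma_1=\Sigma_2=\emptyset$.

So the whole first copy of $D$ is right, and the whole second copy is left. Every node of $\partial D$ is adjacent to both, which gives $\partial D=P_0=A$. Then $\mathcal P_1$ contains every function of $\partial D$. A nonconstant function of a node of $D$ thus has the same image as a function of $A$, a contradiction. ∎

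**Corollary 2.** *Let $C$ be a component of any AMP CG, and let $k$ be sufficiently large. Almost every Markov network over $G_C$ occurs as a context of only finitely many strictly positive $p(C\mid Pa(C))$ satisfying M2-M3 iff the children in $C$ of each parent form a well separated set.*

*Proof.* Suppose that all these sets are well separated. Changing one parent moves the distribution within a fibre of a generically finite map. The union of the fibres that meet a proper closed set lies in a proper closed set. So, from a generic starting point, the first $|Pa(C)|$ changes encounter only finite fibres, and they reach every context. Conversely, if some set is not well separated, use the curve of Theorem 3 for $q'$ in the construction of Theorem 2. ∎

## 7 Discussion

We have characterized the AMP CGs for which the error interpretation is generically complete. For them, structural equations are a consequence of the independencies, and the mechanisms can be recovered from the observed distribution. For the other CGs, giving the errors more states does not help. Nor does it suffice, in general, to drop the requirement that the errors be determined. For $A\to B-C\leftarrow D$, property M3 is the no-signalling condition, whereas arbitrary errors still impose Bell's inequalities [7].

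Our results have three limitations. First, we give no explicit value for $k_0(n)$. Some dependence on $n$ is unavoidable, since a pairwise network with $m$ edges and three observed nodes can be identifiable only if $(k-1)^2m\le k^3$. Second, with higher-order interactions we characterize finiteness but not uniqueness. Third, genericity refers to the Markov network in one context, and not to a measure on the whole AMP model. The excluded part of the model can have larger dimension than the part we describe. For instance, if all the interactions vanish, then each node may depend freely on its parents.

The closest earlier work is Peña's, on Gaussian [15] and discrete [16] error AMP CGs. Drton [5] showed that discrete AMP models can be singular. His example has a child with exactly two neighbours, so it violates the condition of Theorem 2. Nicolussi and Colombi [14] gave a smooth subclass.

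Among identifiability results, Allman, Matias and Rhodes [1] derive many cases from Kruskal's theorem. Gu and Dunson [6] and Lee and Gu [10] treat layered and causal latent structures under conditions on the children of the hidden nodes. Montúfar and Morton [13] determine the dimension of binary restricted Boltzmann machines. Stanghellini and Vantaggi [17] characterize local identifiability for Markov networks with one binary hidden node, and mention several hidden nodes as a further direction. To our knowledge, Theorems 1 and 3 are the first necessary and sufficient conditions that cover arbitrary undirected graphs with arbitrary hidden sets. The idea of deducing uniqueness from tangent spaces comes from the study of secant varieties [4, 11].
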